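\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathbf d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\textbf{Exact Rates of Convergence to Normality for Moran's $I$ and Assortativity in Large Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the null distributions of Moran's $I$ and of Newman's assortativity are from the normal family, for a Gaussian attribute on an arbitrary network. Up to absolute constants and an explicit remainder, the Kolmogorov distance is given by two trace coefficients. These coefficients contain cancellations that the largest eigenvalue does not reveal. On dense Erd\H{o}s--R\'enyi networks the error is of order $n^{-3/2}$. On sparse networks, degree heterogeneity enters the leading error of Moran's $I$ but not that of assortativity. For Moran's $I$ we find the order of the error to any polynomial precision, and we show that its smallest value over weighted networks with $n$ nodes is $\exp\{-\Theta(n^{1/3}\log n)\}$. An arithmetic obstruction keeps every unweighted network above $\exp(-C\log^2 n)$.
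\end{abstract}

\section{Introduction}

When a measure of network dependence is referred to a normal table, how wrong is the resulting $p$-value, and which features of the network are responsible? Moran's $I$ \cite{moran} and Newman's assortativity \cite{newman} are the standard measures. The asymptotic normality of the first is classical \cite{cliff,sen,kp}, and the limit laws of the underlying quadratic form on general graphs are described in \cite{bdmm}. Ait Braham, Rivest and Duchesne \cite{ard} treated the two statistics together. They proved normality when no eigenvalue dominates and argued that topology governs the rate of convergence. Their rate is the normalizing factor of the statistic; the error of the approximation is examined by simulation. These simulations leave a puzzle. On an Erd\H{o}s--R\'enyi network with 50 nodes the largest normalized eigenvalue is still $0.27$, and yet the rejection probabilities cannot be told apart from their nominal values.

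For a given network the distribution of Moran's $I$ can be computed numerically \cite{tb}. Edgeworth corrections are also available \cite{tk,rr,jl}, with error bounds that require regularity conditions on the weights. For quadratic forms, and more generally on a Wiener chaos, Nourdin and Peccati \cite{np} showed that the third and fourth cumulants give the exact order of the total variation distance to normality. This does not settle the question for our two statistics, which are ratios. Their standardized numerators always have fourth cumulant at least $12/n$, and we shall see that the denominator can cancel it.

The cancellation is related to free probability. Quadratic forms on a large sphere are governed by the free cumulants of the spectrum \cite{gm}. In a fixed dimension the relevant object is the Markov--Krein correspondence, which pairs the normal law with a perturbation of the semicircle law \cite{aw,kerov,mp}. We use it to turn the search for the fastest rate into a problem of equal-weight quadrature. The ideas for that step go back to Bernstein \cite{bernstein}, Kuijlaars \cite{kuijlaars}, Kane \cite{kane}, and Bondarenko, Radchenko and Viazovska \cite{brv}. For linear statistics, the fact that suitable weights accelerate the central limit theorem is due to Klartag and Sodin \cite{ks}.

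As in \cite{ard}, the attribute is Gaussian and all probabilities are conditional on the network. Theorem~\ref{thm1} gives matching upper and lower bounds for both statistics, with no assumption on the network. Theorem~\ref{thm2} carries this to all polynomial orders for Moran's $I$. Theorem~\ref{thm3} finds the fastest rate that a weighted network can achieve, and shows that no unweighted network comes close to it.

\section{The two statistics and their distance to normality}

\subsection{Notation}

A weighted network is a nonzero symmetric $n\times n$ matrix $A$ with nonnegative entries and zero diagonal. It is \emph{simple} if its entries are $0$ or $1$. We use the following notation:
\begin{itemize}
\item $\dd=A\one$ is the vector of degrees, with sum $2m$, mean $\bar d$, maximum $d_{\max}$ and coefficient of variation $CV$;
\item $M=\mathbf I-\one\one^\top/n$, $N=n-1$ and $\theta=N/2$;
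\item $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms;
\item $\Phi$ and $\phi$ are the standard normal distribution function and density, and $H_2=x^2-1$, $H_3=x^3-3x,\ldots$ are the Hermite polynomials;
\item $c,C$ are positive constants, absolute unless stated otherwise, and $U\asymp V$ means $cV\le U\le CV$.
\end{itemize}
The distance of a random variable $R$ to normality is
\[
\Delta(R)=\inf_{b\in\mathbb R,\ \sigma>0}\ \sup_x\big|\PP(R\le x)-\Phi\{(x-b)/\sigma\}\big|.
\]
Lower bounds on $\Delta$ thus hold for every standardization. Our upper bounds are attained with explicit ones.

\subsection{A common form for $I_n$ and $r_n$}

Under the null hypothesis the entries of the attribute vector $Y$ are independent with a common normal law. Up to a positive factor, Moran's $I_n$ and the assortativity $r_n$ equal $Y^\top B_0Y/Y^\top D_0Y$, where
\[
(B_0,D_0)=(MAM,\ M)\ \text{ for } I_n,\qquad
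(B_0,D_0)=\Big(A-\frac{\dd\dd^\top}{2m},\ \diag(\dd)-\frac{\dd\dd^\top}{2m}\Big)\ \text{ for } r_n .
\]
We may take $Y$ standard normal. We exclude networks, such as the complete one, on which the statistic is constant. The statistic is then an increasing affine function of
\[
R=\frac{Y^\top BY}{Y^\top DY},\qquad D=\frac{D_0}{\tr D_0},\qquad
B=\frac{B_0-(\tr B_0)D}{\sqrt2\,\|B_0-(\tr B_0)D\|_F}.
\]
Here $D$ is positive semidefinite, $\tr D=1$, $\tr B=0$ and $\tr B^2=1/2$. Put
\[
\beta_k=\tr B^k,\qquad \tau=\tr(BD),\qquad u=\tr(B^2D),\qquad \eta=\|D\|_F,\qquad \varepsilon=\beta_4+\eta^2 .
\]
We have $\eta^2=1/N$ for $I_n$, and $\eta^2\le\sum d_i^2/m^2=4(1+CV^2)/n$ for $r_n$. The two error coefficients and the standardized statistic are
\[
\gamma_3=8\beta_3-12\tau,\qquad \gamma_4=48\beta_4-96u+24\eta^2-48\tau^2,\qquad
R^*=2\tau+(1+8u-3\eta^2-10\tau^2)R .
\]
Remainders are measured by
\[
\rho=|\beta_5|+|\tr(B^3D)|+|\tr(BD^2)|+\beta_6+\tr D^3+|\tau|\varepsilon .
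\]
The Cauchy--Schwarz inequality gives $\beta_3^2\le\beta_4/2$, $\tau^2\le\eta^2/2$, $0\le u\le\eta\sqrt{\beta_4}$, $\beta_4^2\le\beta_6/2$ and $\eta^4\le\tr D^3$. It follows that
\begin{equation}\label{eq:rho}
\varepsilon^2/2\le\rho\le C(\|B\|+\eta)\varepsilon\le C\varepsilon^{5/4},\qquad \varepsilon\le|\gamma_4|+5\eta^2 .
\end{equation}

\subsection{The spectral law and a reference law}

Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $MAM$ on $\one^\perp$. Write $\lambda_i=\bar\lambda+\omega x_i$, with $\omega>0$ chosen so that the \emph{spectral law} $\nu=N^{-1}\sum\delta_{x_i}$ has mean $0$ and variance $1+1/\theta$. Denote its moments by $\nu_k$. For Moran's $I$,
\begin{equation}\label{eq:free}
\gamma_3=\sqrt{\frac8N}\,\frac{\nu_3}{\nu_2^{3/2}},\qquad \gamma_4=\frac{12}{N}\Big(\frac{\nu_4}{\nu_2^2}-2\Big).
\end{equation}
Both expressions vanish for the moments of a semicircle law.

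The \emph{reference law} $\mu$ is the probability measure whose orthonormal polynomials satisfy
\begin{equation}\label{eq:jacobi}
yp_k(y)=b_{k+1}p_{k+1}(y)+b_kp_{k-1}(y),\qquad b_k=\sqrt{1+k/\theta},\qquad p_{-1}=0,\quad p_0=1 .
\end{equation}
It is a rescaled Askey--Wimp--Kerov distribution, and it tends to the semicircle law on $[-2,2]$ as $n\to\infty$. Its moments are denoted by $\mu_k$. Note that $\mu_1=\nu_1$ and $\mu_2=\nu_2$.

\section{Some closed form expressions for $\gamma_3$ and $\gamma_4$}\label{sec:closed}

\subsection{Community and star networks}

For $k\ge2$ disjoint cliques of equal size, $\nu$ has two atoms, and the larger one has mass $q=(k-1)/N$. Here $r_n=I_n$, and \eqref{eq:free} gives
\[
\gamma_3=\frac{\sqrt8\,(1-2q)}{\sqrt{Nq(1-q)}},\qquad \gamma_4=\frac{12}N\Big\{\frac1{q(1-q)}-5\Big\}.
\]
For Moran's $I$ on a star, the same formulas hold with $q=1-1/N$.

\subsection{Networks with small degrees}

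Consider a simple network with $T$ triangles and $Q$ cycles of length four. Suppose that $\kappa=d_{\max}/\sqrt m$ is below a small constant. Then, for both statistics,
\begin{equation}\label{eq:sparse3}
\gamma_3=6T/m^{3/2}+O(\kappa^3),\qquad \rho=O(\kappa^3),
\end{equation}
whereas
\begin{equation}\label{eq:sparse4}
\gamma_4(r_n)=\frac{6(4Q-m)}{m^2}+O(\kappa^4),\qquad
\gamma_4(I_n)=\frac{6\{4Q-m+\sum_i(d_i-\bar d)^2\}}{m^2}+O(\kappa^4).
\end{equation}
To see this, note that $\|A\|\le d_{\max}$, and that $B_0-A$ has rank at most $2$ and norm at most $2d_{\max}$. Hence $\|B_0-(\tr B_0)D-A\|_1\le8d_{\max}$. This gives $\|B\|=O(\kappa)$ and $\beta_k=\tr A^k/(4m)^{k/2}+O(\kappa^k)$ for $k=3,4$, where $\tr A^3=6T$ and $\tr A^4=8Q+2\sum d_i^2-2m$.

For $I_n$ we have $\tau=0$, $1/n\le\kappa^2$ and $24\eta^2-96u=-24/N=-6n\bar d^2/m^2+O(\kappa^4)$. For $r_n$ we have $\|D-\diag(\dd)/(2m)\|_1=O(d_{\max}/m)$, so that
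\[
\tau=O(\kappa^3),\qquad u=\frac{\sum d_i^2}{8m^2}+O(\kappa^4),\qquad \eta^2=\frac{\sum d_i^2}{4m^2}+O(\kappa^4).
\]
The three terms in $\sum d_i^2$ cancel in $\gamma_4(r_n)$. The bound on $\rho$ follows from \eqref{eq:rho}.

\section{Rates of convergence for $r_n$ and $I_n$}

The proofs of the three theorems and of Corollary~\ref{cor2} are given in Section~\ref{sec:proofs}.

\begin{theorem}[Order of the error]\label{thm1}
For every weighted network and for each of the two statistics,
\begin{equation}\label{eq:edge}
\sup_x\Big|\PP(R^*\le x)-\Phi(x)+\phi(x)\Big\{\frac{\gamma_3}6H_2(x)+\frac{\gamma_4}{24}H_3(x)\Big\}\Big|\le C(\gamma_3^2+|\tau\gamma_3|+\rho)
\end{equation}
and
\begin{equation}\label{eq:two}
\Delta(R)+\rho\ \asymp\ |\gamma_3|+|\gamma_4|+\rho .
\end{equation}
Relation \eqref{eq:two} also holds with $\eta^{5/2}$ in place of $\rho$.
\end{theorem}

For simple networks with small degrees, the error can therefore be read from subgraph counts.

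\begin{corollary}[Simple networks]\label{cor1}
For every simple network, with $\kappa=d_{\max}/\sqrt m$,
\begin{align*}
\Delta(r_n)+\kappa^3&\asymp\frac{T}{m^{3/2}}+\frac{|4Q-m|}{m^2}+\kappa^3,\\
\Delta(I_n)+\kappa^3&\asymp\frac{T}{m^{3/2}}+\frac{|4Q-m+\sum_i(d_i-\bar d)^2|}{m^2}+\kappa^3 .
\end{align*}
\end{corollary}

\begin{proof}
For small $\kappa$, combine \eqref{eq:sparse3}, \eqref{eq:sparse4} and \eqref{eq:two}. Otherwise the claim holds because all terms other than $\kappa^3$ are bounded.
\end{proof}

\begin{corollary}[Erd\H{o}s--R\'enyi networks]\label{cor2}
Suppose that the edges are independent with a fixed probability $p\in(0,1)$. For both statistics,
\[
n^{3/2}\sup_x|\PP(R^*\le x\mid A)-\Phi(x)|\xrightarrow[n\to\infty]{\mathcal L}\sqrt{\frac2{3\pi}}\;|\xi|,\qquad \xi\sim\mathcal N(0,1).
\]
Moreover $\Delta(R)$ is of exact order $n^{-3/2}$ in probability.
\end{corollary}

When $\gamma_3$ and $\gamma_4$ are both very small, higher spectral moments take over. The next theorem says that the distance from Moran's $I$ to the normal law is a distance from $\nu$ to $\mu$.

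\begin{theorem}[All polynomial orders]\label{thm2}
Let $K\ge4$ be even. For every weighted network, with constants depending only on $K$,
\[
\Delta(I_n)+n^{1-K/2}\ \asymp\ \sum_{k=3}^Kn^{1-k/2}|\nu_k-\mu_k|+n^{1-K/2}.
\]
\end{theorem}

In particular, an error that decays faster than every power of $n$ forces the spectral law to converge to the semicircle. Such errors do occur.

\begin{theorem}[The fastest rate]\label{thm3}
For all sufficiently large $n$ the following hold.
\begin{itemize}
\item[(a)] With the infimum taken over all weighted networks on $n$ nodes,
\[
\exp(-Cn^{1/3}\log n)\le\inf_A\Delta(I_n)\le\exp(-cn^{1/3}\log n).
\]
The upper bound is attained with $I_n$ standardized by its exact mean and variance.
\item[(b)] Every simple network on $n$ nodes satisfies $\Delta(I_n)\ge\exp(-C\log^2n)$.
\end{itemize}
\end{theorem}

The exponent $1/3$ comes from the edge of the spectrum: $N$ atoms of equal mass can reproduce about $N^{1/3}$ moments of $\mu$, and no more. Part (b) comes from the integrality of the adjacency matrix.

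\section{Some applications of Theorem~\ref{thm1}}

\subsection{The networks of Section~\ref{sec:closed}}

Let $n$ be large. On a star, $\Delta(I_n)$ stays away from $0$. On $k$ communities of a common size at least $3$, both statistics have error of order $k^{-1/2}$. On disjoint dyads, and on a path, the error is of order $1/n$. Disjoint triangles and disjoint dyads have normalizing factors of the same order, and largest normalized eigenvalues of the same order, but their errors differ by a factor of order $\sqrt n$.

\subsection{Random networks}

At $n=50$ the leading term in Corollary~\ref{cor2} has mean about $0.001$. This is below the Monte Carlo error of the simulations in \cite{ard}, and it accounts for the absence of visible non-normality there.

Consider next independent edges with probabilities $O(d/n)$ and expected mean degree $d$, where $1\le d\le n^{1/6}$. This includes sparse $\beta$-models whose parameters have bounded range. Then $m$ is of order $nd$, while $T=O_P(d^3)$, $Q=O_P(d^4)$ and $d_{\max}=O_P(d+\log n)$. Corollary~\ref{cor1} gives $\Delta(r_n)\asymp1/m$ with probability tending to one. If $d\to\infty$ and $CV$ stays away from $0$, it also gives $\Delta(I_n)\asymp CV^2/n$. On these heterogeneous networks assortativity is closer to normal than Moran's $I$, by a factor of the order of the mean degree. This reverses the ranking observed in \cite{ard} for dense heterogeneous networks.

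\section{The proofs of Theorems~\ref{thm1}--\ref{thm3} and Corollary~\ref{cor2}}\label{sec:proofs}

\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:edge}
Let $G$ be symmetric with $\tr G^2=1/2$ and with $\lambda=\|G\|$ below a small constant. Put $s_j=\tr G^j$ and $X=Y^\top GY-\tr G$. For all $t$,
\[
\Big|\PP(X\le t)-\Phi(t)+\phi(t)\Big\{\frac43s_3H_2(t)+2s_4H_3(t)+\frac89s_3^2H_5(t)\Big\}\Big|\le Ce^{-|t|}(|s_3|s_4+|s_5|+s_6).
\]
\end{lemma}

\begin{proof}
Replacing $G$ by $-G$ if necessary, assume $t\ge0$. Let
\[
L(z)=\EE e^{zX},\qquad L_0(z)=e^{z^2/2}\big(1+\tfrac43s_3z^3+2s_4z^4+\tfrac89s_3^2z^6\big).
\]
By Laplace inversion on the line $z=1+iy$, the left side is at most $e^{-t}\int|L-L_0|\,dy$.

For $|z|\le1/(16\lambda)$ we have $L=e^{z^2/2+h}$, where $h=\sum_{j\ge3}2^{j-1}s_jz^j/j$ satisfies $|h|\le|z|^2/20$ and
\[
h=\tfrac43s_3z^3+2s_4z^4+O\{(|s_5|+s_6)|z|^6\}.
\]
Expanding $e^h$ to second order and using $s_3^2\le s_4$ and $s_4^2\le s_6$, we obtain
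\[
|L-L_0|\le C(|s_3|s_4+|s_5|+s_6)|z|^{18}e^{-|z|^2/4}.
\]
On the rest of the line, let $g_j$ be the eigenvalues of $G$. Concavity of the logarithm gives
\[
|L|\le C\prod_j(1+y^2g_j^2)^{-1/4}\le C(1+y^2\lambda^2)^{-1/(8\lambda^2)}.
\]
The integrals of $|L|$ and $|L_0|$ over this part are therefore $O(\lambda^6)$, and $\lambda^6\le s_6$.
\end{proof}

\begin{lemma}\label{lem:ind}
Fix $K$. Suppose that the distribution function $F$ of $X$ satisfies
\[
\sup_x\Big|F(x)-\Phi(x)+\phi(x)\sum_{k=3}^Ke_kH_{k-1}(x)\Big|\le E,
\]
where $E>0$, and put $\gamma=\sum|e_k|$. If $\gamma+E$ is small enough, then $\Delta(X)+E\asymp\gamma+E$. The constants depend only on $K$.
\end{lemma}

\begin{proof}
Clearly $\Delta(X)\le C(\gamma+E)$. Choose $b,s$ such that $\Phi\{b+(1+s)x\}$ is uniformly within $\Delta(X)+E$ of $F$. It is then within $C(\gamma+E)$ of $\Phi$, so $b$ and $s$ are small. Taylor's formula gives
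\[
\sup_x\phi(x)\Big|b+sx+\sum_ke_kH_{k-1}(x)\Big|\le\Delta(X)+2E+C(b^2+s^2).
\]
By linear independence, the left side is at least $c(|b|+|s|+\gamma)$. The quadratic term can be absorbed, which leaves $\gamma\le C\{\Delta(X)+E\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

By \eqref{eq:rho}, both \eqref{eq:edge} and \eqref{eq:two} are trivial unless $\varepsilon$ is below a small constant, which we first assume. Following the classical device for ratios \cite{phillips}, write the event $R\le x$ as $Y^\top(B-xD)Y\le0$. Put
\[
v=2\tr(B-xD)^2=1-4\tau x+2\eta^2x^2 .
\]
For $|x|\le\eta^{-1/2}$, $v$ is close to $1$, and Lemma~\ref{lem:edge} applies with $G=(B-xD)/\sqrt v$ and $t=x/\sqrt v$.

Let $\rho'=\rho+|\beta_3|\varepsilon$, and let $O^*$ denote a term bounded by $C(1+|x|)^C\rho'$. By H\"older's inequality for Schatten norms, a product of $j$ factors $B$ and $l$ factors $D$ with $j+2l\ge6$ has trace at most $\beta_6^{j/6}(\tr D^3)^{l/3}\le\rho$ in absolute value. Hence
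\[
t=x+2\tau x^2+(6\tau^2-\eta^2)x^3+O^*,\qquad s_3=\beta_3+(6\tau\beta_3-3u)x+O^*,\qquad s_4=\beta_4+O^*,
\]
and $|s_3|s_4+|s_5|+s_6=O^*$. Expand the approximation of Lemma~\ref{lem:edge} around $x$. Since $t$ lies between $x/2$ and $2x$, the exponential factors absorb the powers of $x$. We obtain
\begin{equation}\label{eq:P}
\PP(R\le x)=\Phi(x)+\phi(x)\Big\{2\tau-\frac{\gamma_3}6H_2(x)+P(x)\Big\}+O(\rho'),
\end{equation}
where
\[
P=(6\tau^2-\eta^2)x^3-2\tau^2x^5+(4u-8\tau\beta_3)xH_2+\tfrac83\tau\beta_3x^2H_3-2\beta_4H_3-\tfrac89\beta_3^2H_5 .
\]
For $|x|\ge\eta^{-1/2}$ the Gaussian tails are $O(\eta^4)=O(\rho)$, so \eqref{eq:P} extends to all $x$ by monotonicity.

Now $\beta_3=3\tau/2+\gamma_3/8$. Replacing $\beta_3$ by $3\tau/2$ changes the coefficients of $P$ by $O(\gamma_3^2+|\tau\gamma_3|)$ and turns $P$ into
\[
(8u-3\eta^2-12\tau^2)x-\gamma_4H_3/24 .
\]
For $y=2\tau+(1+8u-3\eta^2-10\tau^2)x$, Taylor's formula gives
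\[
\Phi(y)=\Phi(x)+\phi(x)\{2\tau+(8u-3\eta^2-12\tau^2)x\}+O(\rho).
\]
Evaluating the two Hermite terms at $y$ instead of $x$ costs $O\{(|\gamma_3|+\varepsilon)(|\tau|+\varepsilon)\}$. This error and $\rho'$ are both $O(\gamma_3^2+|\tau\gamma_3|+\rho)$, which proves \eqref{eq:edge}. Since $\gamma_3^2+|\tau\gamma_3|\le C\sqrt\varepsilon\,|\gamma_3|$, Lemma~\ref{lem:ind} yields \eqref{eq:two}.

It remains to replace $\rho$ by $\eta^{5/2}$. By \eqref{eq:rho}, $\rho\le C(|\gamma_4|^{5/4}+\eta^{5/2})$. The first term can be absorbed if $\varepsilon\le\varepsilon_1$, for a small constant $\varepsilon_1$. Suppose that $\varepsilon>\varepsilon_1$. The claim is trivial unless $\eta$ is small, and then $|\gamma_4|\ge\varepsilon_1/2$. It suffices to show that $\Delta(R)$ is bounded below in this case.

If it is not, there is a sequence with $\eta\to0$, $\beta_4\ge\varepsilon_1/2$ and $\Delta(R)\to0$. The denominator of $R$ tends to $1$ in probability, and each cumulant of the numerator is bounded. Along a subsequence, $R$ therefore converges to a law with variance $1$ and fourth cumulant $\lim48\beta_4>0$. But $\Delta(R)\to0$ forces this law to be normal, a contradiction. \qed

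\subsection{Proof of Corollary~\ref{cor2}}

All orders in this proof are in probability. Let $W=A-\EE A$ and $v=p(1-p)$. We use the following standard facts on Wigner matrices (\cite{fk} and \cite[Section 2.1]{agz}):
\[
\|W\|=O(\sqrt n),\quad \tr W^2=n^2v+O(n),\quad \tr W^4=2n^3v^2+O(n^2),\quad \tr W^5=O(n^{5/2}),
\]
and $\tr W^3$ is asymptotically normal. Its mean is $0$ and its variance is $36\binom n3v^3$.

Let $V=MWM$ and $w_j=\one^\top W^j\one/n$. Then $w_1=O(1)$ and $w_2=O(n)$. Also $w_3=O(n)$, because two walks of length three that together use each of their edges at least twice visit at most four nodes. Since $V-W$ has rank at most $2$, we have $\tr V^k=\tr W^k+O(n^{k/2})$. More precisely,
\[
\tr V^3=\tr W^3-3w_3+3w_1w_2-w_1^3=\tr W^3+O(n).
\]

Put $f=0$ for $I_n$ and $f=(\dd-\bar d\one)/\bar d$ for $r_n$, so that $\sum f_i=0$ and $\|f\|=O(1)$. With $G=\diag(f)$ and $G'=MGM-ff^\top/n$, we have
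\[
B_0=V-pM-\bar d\,ff^\top/n,\qquad D=(M+G')/(N-\|f\|^2/n).
\]
Thus $U=B_0-(\tr B_0)D$ satisfies $\|U-V-pG\|_1=O(1)$, and also $\|G'-G\|_1=O(1)$. Moreover
\[
\tr(VG)=-2f^\top W\one/n=O(1),\qquad \tr(V^2G)=\sum_if_i\{(W^2)_{ii}-Nv\}+O(n)=O(n),
\]
the last step by the Cauchy--Schwarz inequality. It follows that $\tr U^k=\tr W^k+O(n^{k/2})$, that $\tr U^3=\tr W^3+O(n)$, that $\tr(UG')=O(1)$ and that $\tr(U^2G')=O(n)$.

Since $B=U/\sqrt{2\tr U^2}$, we get $\beta_4=1/(2n)$, $u=1/(2n)$, $\eta^2=1/n$ and $\tau=0$, each up to $O(n^{-2})$. The same estimates and $\|B\|=O(n^{-1/2})$ give $\rho=O(n^{-2})$. Hence $\gamma_4=O(n^{-2})$, while $n^{3/2}\gamma_3$ converges in law to $4\sqrt3\,\xi$. The result follows from Theorem~\ref{thm1} and $\sup\phi|H_2|=(2\pi)^{-1/2}$. \qed

\subsection{Comparison with the reference law and proof of Theorem~\ref{thm2}}

Let $Z_1,\ldots,Z_N$ be independent standard normal variables. Moran's $I$ is distributed as an increasing affine function of $S=\sum x_iZ_i^2/\sum Z_i^2$, which has mean $0$ and variance $1/\theta$. The variable $\Gamma=\sum Z_i^2/2$ has a gamma law with shape $\theta$ and is independent of $S$. For a probability measure $\pi$ put
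\[
\psi_\pi(s,x)=\exp\Big[-\theta\int\log\{1-is(y-x)\}\,\pi(dy)\Big].
\]
Then $\psi_\nu(\cdot,x)$ is the characteristic function of $(S-x)\Gamma$. Let $X\sim\mathcal N(0,1/\theta)$ be independent of $\Gamma$. We use the following known result, rescaled to our normalization.

\begin{lemma}[\cite{aw,kerov}; see also \cite{bbls,mp}]\label{lem:awk}
For nonreal $z$,
\[
\EE(z-X)^{-\theta}=\exp\Big\{-\theta\int\log(z-y)\,\mu(dy)\Big\},
\]
and $\mathcal G(z)=\int(z-y)^{-1}\mu(dy)$ satisfies $\mathcal G^2-z\mathcal G+1=\mathcal G'/\theta$.
\end{lemma}

The first identity says that $\psi_\mu(\cdot,x)$ is the characteristic function of $(X-x)\Gamma$. Fourier inversion therefore gives
\begin{equation}\label{eq:inv}
\PP(S\le x)-\PP(X\le x)=-\frac1{2\pi}\int_{\mathbb R}\frac{\psi_\nu(s,x)-\psi_\mu(s,x)}{is}\,ds .
\end{equation}
Suppose that a measure $\pi$ has variance at least $1$ and bounded fourth moment, and let $|x|\le1$. By the Paley--Zygmund inequality, $\pi\{(y-x)^2\ge1/2\}\ge c$. Hence $|\psi_\pi(s,x)|\le(1+s^2/2)^{-cN}$, and for large $N$ and $0<s_0\le1$,
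\begin{equation}\label{eq:tail}
\int_{|s|>s_0}|\psi_\pi(s,x)|\,\frac{ds}{|s|}\le Cs_0^{-1}e^{-cNs_0^2}.
\end{equation}
We also use the Taylor bound
\begin{equation}\label{eq:log}
\Big|\log(1-iy)+\sum_{1\le k<j}(iy)^k/k\Big|\le|y|^j/j,\qquad y\in\mathbb R .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We may assume that $n$ is large. Put $e_k=\theta^{1-k/2}(\nu_k-\mu_k)$ and $\gamma=\sum_{k=3}^K|e_k|$. The moments of $\mu$ of any fixed order are bounded, and $|x_i|\le C\sqrt\theta$. Hence $|e_k|\le C(|e_4|+1/N)$ for $4\le k\le K$. Since $\mu_4/\mu_2^2=2+O(1/N)$, formula \eqref{eq:free} gives
\[
\gamma_3=2e_3/\mu_2^{3/2},\qquad \gamma_4=6e_4/\mu_2^2+O(N^{-2}).
\]
If $|e_3|+|e_4|\ge1/N$, the last assertion of Theorem~\ref{thm1} shows that $\Delta(I_n)\asymp\gamma$.

Otherwise $\gamma=O(1/N)$, $\nu_4=O(1)$ and $\max|x_i|=O(N^{1/4})$. Put $\gamma'=\gamma+N^{1-K/2}$. Let $s=t/\sqrt\theta$ and $x=z/\sqrt\theta$, with $|t|,|z|\le\log N$. For $k\le K$,
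\[
\theta^{1-k/2}\int(y-x)^k\,d(\nu-\mu)=e_k+O(\gamma|z|/N),
\]
while
\[
\theta^{(1-K)/2}\int|y-x|^{K+1}\,d(\nu+\mu)=O(N^{-1/4}\gamma').
\]
Also $\log\psi_\mu=-itz-t^2/2+O(N^{-1/2}\log^3N)$. Using \eqref{eq:log} with $j=K+1$, we find
\[
\psi_\nu-\psi_\mu=e^{-itz-t^2/2}\sum_{k=3}^Ke_k(it)^k/k+O(|t|N^{-1/5}\gamma').
\]
By \eqref{eq:inv} and \eqref{eq:tail},
\[
\PP(\sqrt\theta\,S\le z)=\Phi(z)-\phi(z)\sum_{k=3}^Ke_kH_{k-1}(z)/k+O(N^{-1/6}\gamma').
\]
This extends to $|z|>\log N$ by monotonicity, and Lemma~\ref{lem:ind} completes the proof.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm3}}

\begin{lemma}\label{lem:quad}
If $N\ge160K^3$, there are $x_1,\ldots,x_N\in[-2,2]$ such that $N^{-1}\sum_ix_i^k=\mu_k$ for all $k\le K$.
\end{lemma}

\begin{proof}
\emph{Step 1: a compactly supported substitute for $\mu$.} Let $w$ be the semicircle density on $[-2,2]$. Its orthonormal polynomials are $U_k(2\cos t)=\sin\{(k+1)t\}/\sin t$. Put $g_j=\int U_{2j}\,d\mu$ and $g(y)=\sum_{j\ge1}g_jy^j$. The law $\mu$ is symmetric, so $\mathcal G(\zeta+1/\zeta)=\zeta\{1+g(\zeta^2)\}$ as formal series. The differential equation of Lemma~\ref{lem:awk} becomes
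\[
(1-y)g-yg^2=\frac{y(1+g+2yg')}{\theta(1-y)},
\]
that is,
\[
g_j=\sum_{i,l\ge1,\ i+l<j}g_ig_l+\frac1\theta\Big\{j+\sum_{1\le i<j}(j-i)(2i+1)g_i\Big\}.
\]
If $0\le g_i\le2i/\theta$ for $i<j$, then $0\le g_j\le j/\theta+3j^4/\theta^2$. By induction, $0\le g_j\le2j/\theta$ whenever $3j^3\le\theta$. Since $|U_{2j}|\le2j+1$ on $[-2,2]$, the function
\[
h=w\Big(1+\sum_{1\le j\le K/2}g_jU_{2j}\Big)
\]
satisfies $h\ge w/2$. It is a probability density with the same first $K$ moments as $\mu$.

\emph{Step 2: a variation bound.} Let $\mathcal V$ be the space of polynomials $p$ of degree at most $K$ with $\int ph=0$. For a nonzero $p\in\mathcal V$, let $p^*=\max_{[-2,2]}p>0$. The function $q(t)=p^*-p(2\cos t)$ is a nonnegative even trigonometric polynomial of degree at most $K$. Put $J=\int_0^\pi q$.

Bounding the Fourier coefficients gives $q\le(2K+1)J/\pi$. Thus at least half of $J$ comes from points at distance more than $1/(4K)$ from $0$ and $\pi$, where $\sin t\ge1/(5K)$. Consequently
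\[
\frac{J}{25\pi K^2}\le\frac2\pi\int_0^\pi q(t)\sin^2t\,dt=\int(p^*-p)w\le2\int(p^*-p)h=2p^* .
\]
Bernstein's inequality in $L^1$, $\int_0^\pi|q'|\le KJ$, now yields
\begin{equation}\label{eq:var}
\int_{-2}^2|p'|\le50\pi K^3p^*<Np^* .
\end{equation}

\emph{Step 3: a fixed point argument, in the manner of \cite{kane,brv}.} For $p\in\mathcal V$ let $\pi_p$ be the probability measure on $[-2,2]$ with density proportional to $e^p$. Let $x_i(p)$ be its quantile of order $(i-\frac12)/N$. Fix an inner product on $\mathcal V$ and define a continuous map $F:\mathcal V\to\mathcal V$ by
\[
\langle F(p),\tilde p\rangle=N^{-1}\sum_i\tilde p\{x_i(p)\},\qquad \tilde p\in\mathcal V .
\]
The empirical distribution function of the $x_i(p)$ is within $1/(2N)$ of that of $\pi_p$. Integration by parts and \eqref{eq:var} give $\langle F(p),p\rangle>\int p\,d\pi_p-p^*/2$ for $p\ne0$.

On the sphere of large radius $L$ we have $p^*\ge cL$ and $|p'|\le CL$, with constants depending on $\mathcal V$. Nonnegativity of relative entropy then gives
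\[
\int p\,d\pi_p\ge\log\Big(\frac14\int_{-2}^2e^p\Big)\ge p^*-O(\log L).
\]
Hence $\langle F(p),p\rangle>0$ on a large sphere, and $F$ has a zero by Brouwer's theorem. The corresponding points $x_i(p)$ have the required moments.
\end{proof}

Let $K$ be the largest even integer with $160K^3\le N$, and take the points of Lemma~\ref{lem:quad}. They form the spectral law of a weighted network. Indeed, let $G$ be symmetric with $G\one=0$ and with eigenvalues $x_i$ on $\one^\perp$, and let $\mathbf g$ be its diagonal. For large $a$, the matrix
\[
A=G-(\mathbf g\one^\top+\one\mathbf g^\top)/2+a(\one\one^\top-\mathbf I)
\]
is nonnegative with zero diagonal, and $MAM=G-aM$.

For $|x|\le1$ we have $\int(y-x)^Kd\mu=\int(y-x)^Kd\nu\le3^K$. The exponents defining $\psi_\nu$ and $\psi_\mu$ have nonpositive real parts, so \eqref{eq:log} with $j=K$ gives $|\psi_\nu-\psi_\mu|\le N(3|s|)^K$. Using \eqref{eq:inv}, and \eqref{eq:tail} with $s_0=N^{-1/4}$, we obtain
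\[
|\PP(S\le x)-\PP(X\le x)|\le N(3N^{-1/4})^K+Ce^{-c\sqrt N}\le\exp(-cN^{1/3}\log N).
\]
Monotonicity and $\PP(|X|>1)\le2e^{-N/4}$ extend the bound to all $x$. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm3}}

Both bounds rest on the following transfer from distributions to spectral moments.

\begin{lemma}\label{lem:mom}
For large $N$ and $1\le k\le N$, we have $|\nu_k-\mu_k|\le N^{Ck}\{\Delta(I_n)+e^{-N}\}$.
\end{lemma}

\begin{proof}
Put $\delta=\Delta(I_n)+e^{-N}$. Since $|x_i|\le N$ and $|\mu_k|\le(2b_k)^k\le4^k$, we may assume $\delta<1/10$. Choose a normal variable $X'$ within Kolmogorov distance $\delta$ of $S$. Its quartiles lie in $[-N,N]$, so its mean and standard deviation are $O(N)$. Integrating by parts and cutting the integral at $\pm N^3$ gives $|\EE S^k-\EE X'^k|\le N^{Ck}\delta$. The cases $k=1,2$ show that the mean and standard deviation of $X'$ are within $N^C\delta$ of those of $X$. Hence $|\EE S^k-\EE X^k|\le N^{Ck}\delta$.

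The Taylor expansion of $\psi_\nu(\cdot,0)$ shows that $\theta\nu_k/k$ is the coefficient of $z^k$ in the formal series
\[
\log\sum_{j\ge0}\EE\Gamma^j\,\EE S^j\,z^j/j!\,.
\]
The same holds for $\mu_k$ with $X$ in place of $S$. This coefficient is a sum over the compositions of $k$, of which there are fewer than $2^k$. In each term, the factor of index $j$ is at most $N^{Cj}$, and it changes by at most $N^{Cj}\delta$ when $S$ is replaced by $X$. The claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in part (a)]
Let $L=\lceil(40N)^{1/3}\rceil$. By Lemma~\ref{lem:mom}, it suffices to rule out that $|\nu_k-\mu_k|\le N^{-L}$ for all $k\le6L+1$. Assume these inequalities.

By \eqref{eq:jacobi}, the absolute values of the coefficients of $p_k$ sum to at most $2^k$. Thus every $v=\sum_{k\le3L}v_kp_k$ with $\sum v_k^2=1$ satisfies
\begin{equation}\label{eq:close}
\Big|\int y^jv^2\,d(\nu-\mu)\Big|\le4^{3L+1}N^{-L}\le1/N,\qquad j=0,1 .
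\end{equation}

We first show that $\nu$ has a large atom. Take $v_k$ proportional to $\sin\{\pi(k-2L)/(L+1)\}$ for $2L<k\le3L$, and zero otherwise. By \eqref{eq:jacobi} and $b_{2L}\le2$,
\[
\int(y-2b_L)v^2\,d\mu\ge2b_{2L}\cos\frac{\pi}{L+1}-2b_L\ge\frac LN-\frac{20}{L^2}\ge\frac L{2N}.
\]
By \eqref{eq:close}, the same integral against $\nu$ is positive. So $\nu$ has an atom at some $x>2b_L$.

We now show that this atom is too heavy. The numbers $\delta_k=b_k\{p_k(x)-p_{k-1}(x)\}$ satisfy
\[
\delta_1=x-b_1\ge b_L,\qquad \delta_{k+1}=\delta_k+(x-b_k-b_{k+1})p_k(x).
\]
By induction, $\delta_k\ge b_L$ and $p_k(x)\ge k+1$ for $1\le k\le L$. Apply \eqref{eq:close} with $v_k$ proportional to $p_k(x)$ for $k\le L$, and zero otherwise. This gives
\[
2\ge\int v^2\,d\nu\ge\frac{v(x)^2}N=\frac1N\sum_{k=0}^Lp_k(x)^2\ge\frac{L^3}{3N}\ge\frac{40}3,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
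Let $K=\lceil20\log_2(3n)\rceil$. We first show that $\nu_k\ne\mu_k$ for some $k\le2K$. Consider the Hankel determinant
\[
\mathcal H=\det\Big(\sum_l\lambda_l^{i+j}\Big)_{0\le i,j\le K}=\sum_{|J|=K+1}\ \prod_{\substack{i<j\\ i,j\in J}}(\lambda_i-\lambda_j)^2 .
\]
It is a symmetric integer polynomial of degree at most $2K$ in each $\lambda_i$. It is therefore an integer polynomial of total degree at most $2K$ in the elementary symmetric functions of the $\lambda_i$. These lie in $n^{-1}\mathbb Z$, because
\[
n\prod_i(z-\lambda_i)=\one^\top\operatorname{adj}(z\mathbf I-A)\one\in\mathbb Z[z].
\]
Hence $n^{2K}\mathcal H$ is an integer.

Let $a=2m/(nN)$ be the edge density, so that $\bar\lambda=-a$. Then
\[
\omega^2(N+2)=\big\|M\{A-a(\one\one^\top-\mathbf I)\}M\big\|_F^2\le nNa(1-a).
\]
Thus $s=\omega^2/N$ is a rational number in $(0,1/4)$, and its denominator is at least $5$. Writing $v_\ell$ for the $\ell$-adic valuation, either $v_\ell(s)\le-1$ for an odd prime $\ell$, or $v_\ell(s)\le-3$ for $\ell=2$. Fix such an $\ell$.

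Suppose that $\nu_k=\mu_k$ for all $k\le2K$. Since $\omega^2b_j^2=s(N+2j)$, the product formula for Hankel determinants gives
\[
\mathcal H=N^{K+1}\prod_{k=1}^K\Big\{s^k\prod_{j=1}^k(N+2j)\Big\}.
\]
Count the multiples of each power of $\ell$ among $N+2,\ldots,N+2k$. This shows that the valuation of $\prod_{j\le k}(N+2j)$ is at most $k/2+\log_2(3n)$ for odd $\ell$, and at most $2k+\log_2(3n)$ for $\ell=2$. In both cases the $k$th brace has valuation at most $-k/2+\log_2(3n)$. Therefore
\[
v_\ell(n^{2K}\mathcal H)\le5K\log_2(3n)-K(K+1)/4<0,
\]
which is impossible for an integer.

So $\nu_k\ne\mu_k$ for some $k\le2K$. The number $\omega^k\nu_k=N^{-1}\tr[\{(A+a\mathbf I)M\}^k]$ is rational with denominator at most $n^{Ck}$. The same is true of $\omega^k\mu_k$. Indeed, it vanishes for odd $k$. For even $k$, $N^{k/2}\mu_k$ is an integer by \eqref{eq:jacobi}, and $\omega^2$ has denominator at most $n^C$. Since $\omega\le\sqrt n$, we conclude that $|\nu_k-\mu_k|\ge n^{-Ck}$. Lemma~\ref{lem:mom} gives $\Delta(I_n)+e^{-N}\ge n^{-CK}$, which proves (b).
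\end{proof}

\section*{Conclusion}

The error of the normal approximation is governed by traces in which the numerator and the denominator of the statistic interact. This interaction makes both statistics unusually close to normal on Erd\H{o}s--R\'enyi networks, and it protects assortativity against degree heterogeneity on sparse networks. For Moran's $I$, its full strength is an error of $\exp\{-\Theta(n^{1/3}\log n)\}$.

The proof of Theorem~\ref{thm1} uses only that $B$ is symmetric and $D$ is positive semidefinite. It therefore applies as well to Geary's coefficient and to Moran's $I$ computed from regression residuals.

Three questions are left open. First, we do not know whether the bound in Theorem~\ref{thm3}(b) is attained, or even whether simple networks can beat every power of $n$. Second, Theorems~\ref{thm2} and~\ref{thm3} are proved for Moran's $I$ only. Third, all the results assume a Gaussian attribute, and it remains to be seen how much of the cancellation survives for other laws.

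\end{document}
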